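\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gap}{\sigma^2_{\sf gap}}
\newcommand{\amin}{A^{+}_{\min}}

\title{A Short Proof of the Feasibility Condition for Graph Recovery\\ under Partial Observability and Spatially Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear Networked Dynamical System (NDS), correlated noise can make two nodes look coupled when no edge joins them. Santos, Rente, Seabra and Moura showed that the difference of the one-lag and three-lag empirical covariances still reveals the graph on any observed subset of nodes, provided that: i) \emph{Couplings}--- the interaction matrix is symmetric and nonnegative, with a common row sum below one; ii) \emph{Noise}--- it is Gaussian and i.i.d.\ in time, with equal variances and with cross-covariances that obey an explicit flatness condition. We give a short, self-contained proof of their theorem, with the same constant. The empirical estimator and a shifted multiple of the interaction matrix solve almost the same Lyapunov equation, so one triangle inequality bounds their difference. The proof needs neither the limits of the lag covariances nor a series for the error.
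\end{abstract}

\noindent\textbf{Index Terms---} Network Inference, Partial Observability, Colored Noise, Lyapunov Equation.

\section{Introduction}

The graph of an NDS records which nodes act directly on which others. Two effects obscure it in time series data: hidden nodes relay influence between the observed ones, and correlated noise moves unconnected nodes together. A basic question is how much correlation an estimator can tolerate when part of the network is hidden.

For linear NDS with symmetric couplings and noise covariance proportional to the identity, Chen, Wang and Shen~\cite{Chen} proved that the difference $\widehat R_1-\widehat R_3$ of two empirical lag covariances converges to a multiple of the interaction matrix. Reference~\cite{Machado} turns this fact into features for supervised graph recovery. For colored noise, Santos, Rente, Seabra and Moura~\cite[Theorem~3.2]{Source} give a \emph{feasibility condition} on the noise covariance under which thresholding $\widehat R_1-\widehat R_3$ recovers the observed graph.

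The only proof of that result known to us is in the companion paper~\cite[Theorems~1 and~2]{Companion}. It has three stages: i) \emph{convergence}--- the empirical lag covariances tend to their stationary values, a step left to an adaptation of the variance computation in~\cite{Chen}, which uses Wishart covariances and Kronecker products; ii) \emph{expansion}--- the noise covariance is split into three parts and each is carried through the series for the stationary lag covariances, which gives a formula for the limiting error; iii) \emph{oscillation}--- that formula is estimated through four properties of the oscillation and a two-sided entrywise bound on the series.

We prove the theorem of~\cite{Source}, under its own hypotheses, without finding the limit of the estimator or even showing that one exists. Conditioning on the past shows that the \emph{empirical} estimator $F$ satisfies $F-AFA\approx(A-A^3)\Sigma_x$, where $A$ is the interaction matrix and $\Sigma_x$ the noise covariance. If $\Sigma_x$ is replaced by a nearby matrix $K$ that commutes with $A$, then $AK$ solves this equation exactly. We subtract the two equations and take the maximum norm. The first step disposes of all the probability, and no result of~\cite{Chen,Machado,Source,Companion} is invoked.

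The ingredients have precedents. That the sample covariance of a stable autoregression nearly solves a Lyapunov equation is a classical device in time series analysis, e.g.,~\cite[Ch.~5]{Anderson}. Controlling the solution of such an equation by its residual is standard in perturbation theory, e.g.,~\cite{Gahinet}. The response of the estimator to the identity and to the all-ones matrix was computed by series in~\cite{Chen} and~\cite{Companion}, respectively, and the use of the row sums of $A$ to bound the error is from~\cite{Companion}. Our contribution is to write the equation for the empirical error itself, which makes the expansion and the rules for the oscillation unnecessary.

\section{Problem Formulation}\label{sec:model}

As in~\cite{Source}, the states $\y(n)\in\mathbb{R}^N$ of $N\geq2$ nodes evolve by
\begin{equation}\label{eq:model}
\y(n+1)=A\y(n)+\x(n+1).
\end{equation}
Here $\x(1),\x(2),\ldots$ are i.i.d.\ with law $\mathcal{N}(0,\Sigma_x)$, and $A$ is symmetric and entrywise nonnegative, with $A\one=\rho\one$ and $0<\rho<1$. The initial state $\y(0)$ is arbitrary. The system is fixed and all limits are as $n\to\infty$. We write w.h.p.\ for ``with probability tending to one'' and $o_P(1)$ for a term that tends to zero in probability.

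The estimator is
\[
F(n)\overset{\Delta}=\widehat R_1(n)-\widehat R_3(n),\qquad
\widehat R_k(n)\overset{\Delta}=\frac1n\sum_{\ell=0}^{n-1}\y(\ell+k)\y(\ell)^\top .
\]
If only the nodes in a set $S$ are observed, the principal submatrix $[F(n)]_S$ can still be computed. It is \emph{structurally consistent w.h.p.}~\cite[Definition~1]{Machado} if there is a fixed threshold $\tau$ such that, w.h.p.,
\begin{equation}\label{eq:threshold}
F_{ij}(n)>\tau\iff A_{ij}>0\qquad\text{for all distinct } i,j\in S.
\end{equation}
Let $\amin$ be the least positive off-diagonal entry of $A_S$ (any positive number will do if there is none), and let ${\sf Osc}$ denote the largest entry minus the smallest. Reference~\cite{Source} expresses structural consistency through the criterion
\begin{equation}\label{eq:osc}
{\sf Osc}\left(g^{-1}[F(n)]_S-A_S\right)\leq \amin/2\qquad\text{w.h.p.},
\end{equation}
where the scale $g>0$ is the variance gap defined below. We will obtain both~\eqref{eq:threshold} and~\eqref{eq:osc}.

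For a vector or matrix $X$, let $\|X\|$ be the largest absolute value of an entry. If every row of $M$ has absolute sum at most $m$, the triangle inequality gives
\begin{equation}\label{eq:rows}
\|MX\|\leq m\|X\|,\qquad \|XM^\top\|\leq m\|X\|.
\end{equation}
In particular, $\|AXA\|\leq\rho^2\|X\|$.

\section{Feasibility via an Empirical Lyapunov Equation}

We first find the equation obeyed by the estimator, Theorem~\ref{th:lyap}, and then read the feasibility condition from it, Theorem~\ref{th:feas}. Throughout, $B\overset{\Delta}=A-A^3$.

\begin{theorem}[Empirical Lyapunov equation]\label{th:lyap}
For the NDS of Section~\ref{sec:model}, with any noise covariance $\Sigma_x$,
\begin{equation}\label{eq:lyap}
F(n)-AF(n)A=B\Sigma_x+o_P(1).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\y(0)=0$. The matrix $F(n)$ is the average over $0\leq\ell<n$ of
\[
Z(\ell)\overset{\Delta}=\big(\y(\ell+1)-\y(\ell+3)\big)\y(\ell)^\top .
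\]
Let $\Ex_\ell$ denote expectation given $\x(1),\ldots,\x(\ell)$. By~\eqref{eq:model}, $\Ex_\ell\,\y(\ell+k)=A^k\y(\ell)$, so
\begin{align*}
\Ex_\ell Z(\ell)&=B\,\y(\ell)\y(\ell)^\top,\\
\Ex_\ell Z(\ell+1)&=B\,\Ex_\ell\big[\y(\ell+1)\y(\ell+1)^\top\big]=B\big(A\y(\ell)\y(\ell)^\top A+\Sigma_x\big).
\end{align*}
Since $AB=BA$, the matrix $D(\ell)\overset{\Delta}=Z(\ell+1)-AZ(\ell)A-B\Sigma_x$ has $\Ex_\ell D(\ell)=0$. It is determined by the noise up to time $\ell+4$, so $\Ex[D_{ij}(\ell)D_{ij}(m)]=0$ whenever $|\ell-m|\geq4$. Averaging its definition, and using $Z(0)=0$, we get
\begin{equation}\label{eq:residual}
F(n)-AF(n)A-B\Sigma_x=\frac1n\sum_{\ell=0}^{n-1}D(\ell)-\frac{Z(n)}{n}.
\end{equation}
Minkowski's inequality and induction in~\eqref{eq:model} bound the $L^4$ norm of every $y_i(\ell)$ by $\max_j\|x_j(1)\|_{L^4}/(1-\rho)$. Hence all entries of $Z(\ell)$ and $D(\ell)$ have second moments at most some constant $C$ independent of $\ell$. The entries of the two terms on the right of~\eqref{eq:residual} thus have second moments at most $7C/n$ and $C/n^2$, which proves~\eqref{eq:lyap}.

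Starting instead from a possibly random vector $\mathbf{v}$ adds $A^\ell\mathbf{v}$ to $\y(\ell)$. This changes $\y(\ell+k)\y(\ell)^\top$ by at most $\rho^\ell\|\mathbf{v}\|\big(\|\mathbf{v}\|+\|\y(\ell)\|+\|\y(\ell+k)\|\big)$ in norm. These bounds are almost surely summable in $\ell$, as $\sup_\ell\Ex\|\y(\ell)\|<\infty$, so $F(n)$ changes by $o_P(1)$.
\end{proof}

Now assume, as in~\cite{Source}, that every diagonal entry of $\Sigma_x$ equals $\sigma^2$ and that the variance gap
\[
\gap\overset{\Delta}=\sigma^2-\max_{i\neq j}[\Sigma_x]_{ij}
\]
is positive. Let ${\sf Off}(\Sigma_x)$ be the list of off-diagonal entries of $\Sigma_x$, and let $c$ be the midpoint between the largest and the smallest of them.

\begin{theorem}[Feasibility; Theorem~3.2 of~\cite{Source}]\label{th:feas}
Consider the NDS of Section~\ref{sec:model}, with equal noise variances and $\gap>0$, and suppose that
\begin{equation}\label{eq:cond}
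\frac{{\sf Osc}\left({\sf Off}(\Sigma_x)\right)}{\gap}\leq\frac{\amin(1-\rho^2)}{2\rho(1+\rho^2)}.
\end{equation}
Then $[\widehat R_1(n)]_S-[\widehat R_3(n)]_S$ is structurally consistent w.h.p. More precisely, \eqref{eq:threshold} holds w.h.p.\ with $\tau=\rho c+\gap\amin/2$, and~\eqref{eq:osc} holds with $g=\gap$.
\end{theorem}

\begin{proof}
Put $g=\gap$, $\delta={\sf Osc}({\sf Off}(\Sigma_x))$ and $K=gI+c\one\one^\top$. Subtracting $gI$ lowers the diagonal of $\Sigma_x$ to its largest off-diagonal entry, so $\|\Sigma_x-K\|=\delta/2$.

Since $AK=KA=gA+\rho c\one\one^\top$, we have $AK-A(AK)A=BK$. Subtract this from~\eqref{eq:lyap}. The error $E(n)\overset{\Delta}=F(n)-AK$ satisfies
\begin{equation}\label{eq:error}
E(n)=AE(n)A+B(\Sigma_x-K)+o_P(1).
\end{equation}
Let $b$ be the largest absolute row sum of $B$. Taking norms and using~\eqref{eq:rows},
\begin{equation}\label{eq:bound}
(1-\rho^2)\|E(n)\|\leq b\,\|\Sigma_x-K\|+o_P(1).
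\end{equation}
The nonnegative matrices $A$ and $A^3$ have row sums $\rho$ and $\rho^3$. In each row there is a position where both are positive, because $[A^3]_{ij}\geq A_{ij}A_{ji}A_{ij}=(A_{ij})^3$. Hence $\theta\overset{\Delta}=b/(\rho+\rho^3)<1$. By~\eqref{eq:cond} and~\eqref{eq:bound}, $\|E(n)\|\leq\theta g\amin/4+o_P(1)$. Therefore, w.h.p.,
\[
\left|F_{ij}(n)-gA_{ij}-\rho c\right|<g\amin/4\qquad\text{for all } i,j.
\]
This gives~\eqref{eq:osc}. It also gives~\eqref{eq:threshold}, since for distinct $i,j\in S$ either $A_{ij}=0$ or $A_{ij}\geq\amin$.
\end{proof}

Two by-products follow from the same lines. Neither is needed for the theorem.

\medskip
\noindent\textbf{The limiting error.} The error characterization~\cite[Theorem~3.1]{Source}, on which the earlier proof rests, is a consequence of~\eqref{eq:error}. That equation holds for any value of $c$. Take $c$ to be the mean $\beta$ of ${\sf Off}(\Sigma_x)$ and put $\overline\Sigma=\Sigma_x-K$. Every matrix $X$ equals the telescoping sum $\sum_{i\geq0}A^i(X-AXA)A^i$. Apply this to $X=E(n)$. By~\eqref{eq:rows}, the summation enlarges the $o_P(1)$ term by at most $(1-\rho^2)^{-1}$, so
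\[
F(n)=\gap A+\rho\beta\one\one^\top+(I-A^2)\sum_{i=0}^\infty A^{i+1}\overline\Sigma A^i+o_P(1).
\]
Dividing by $\gap$ and restricting to $S$ gives the formula of~\cite{Source}.

\medskip
\noindent\textbf{Unequal variances.} Equality of the variances served only to evaluate $\|\Sigma_x-K\|$. For a general $\Sigma_x$, suppose that some $g>0$ and $c\in\mathbb{R}$ satisfy
\[
\left\|\Sigma_x-gI-c\one\one^\top\right\|\leq\frac{g\amin(1-\rho^2)}{2\rho(1+\rho^2)}.
\]
Then~\eqref{eq:bound} gives $\|E(n)\|<g\amin/2$ w.h.p., which is enough for~\eqref{eq:threshold} with $\tau=\rho c+g\amin/2$. With equal variances, this says that the thresholding conclusion~\eqref{eq:threshold} survives a doubling of the right side of~\eqref{eq:cond}. Apart from the case of equality, that factor of two is already implicit in the estimates of~\cite{Companion}.

\section{Concluding Remarks}

We gave a short proof of the feasibility theorem of~\cite{Source} for partially observed linear NDS, with its hypotheses and its constant unchanged. The proof has two steps: the empirical estimator nearly solves a Lyapunov equation, and a shifted multiple of the interaction matrix exactly solves a nearby one. Hidden nodes need no separate treatment, since the resulting bound holds entry by entry on the whole network. Gaussianity enters only through the finiteness of fourth moments, so the argument applies as written to any centered i.i.d.\ noise with finite fourth moments.

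\end{document}
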